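# Optimal quantisers on a sphere with at most $2d$ points in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quadratic distortion and a spherically symmetric target in $\mathbb R^d$, the best $n$-point quantiser supported on a centred sphere is the vertex set of an inscribed polytope of maximal mean width. For $n\le d+1$, this polytope is known to be the regular simplex. We treat every $n=d+k$ with $1\le k\le d$, provided that $d$ exceeds an absolute constant, which we do not make explicit. The solution has a phase transition at $k\sim d/\sqrt{2\log d}$. Below this threshold, the unique optimum consists of a regular simplex and $k-1$ antipodal pairs, in mutually orthogonal subspaces. Above it, the unique optimum consists of a $k$-dimensional regular cross-polytope and a regular simplex with $d-k$ vertices, placed at two heights along a common axis. Near the threshold, every optimum has one of these two forms. The proof shows that optimal configurations are weakly correlated, reduces their mean width to a pair energy, and analyses this energy under a rank constraint.

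**Keywords:** quantisation, spherically symmetric distribution, mean width, Gaussian maxima, phase transition

## 1 Introduction

Let $\mu$ be a spherically symmetric probability measure on $\mathbb R^d$ with finite second moment, and let $U\sim\mu$. The quadratic distortion of $\mathbf X_n=\{x_1,\dots,x_n\}$ is $D_{\mu,2}(\mathbf X_n)=\mathsf E\min_i\|U-x_i\|^2$. Pronzato and Zhigljavsky [14] observed that, in large dimension and for moderate $n$, independent points on a single sphere perform remarkably well. They also showed that the best radius depends on $\mu$ only through $\mathsf E\|U\|$. This raises the question of how the points should be placed on that sphere when we are free to choose them.

The question amounts to maximising the mean width of an inscribed polytope with $n$ vertices. Equivalently, one maximises the expected maximum of $n$ standard normal variables whose correlation matrix has rank at most $d$; see [7]. When $n\le d+1$, the rank constraint plays no role, and Mulgund [10] recently proved that the regular simplex is optimal; see also [6, 11, 17]. These papers leave the rank-constrained problem open.

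Other criteria have been studied for $d+2\le n\le 2d$. The optimal packings are described in [8], and the cross-polytope is universally optimal for pair energies when $n=2d$ [3]. For $n=d+2$, two orthogonal simplices of nearly equal sizes maximise the volume [5] and minimise the logarithmic energy [4]. The orthogonal sum of a simplex and a cross-polytope is singled out among optimal packings, for a cross-entropy loss, in [1]. We know of no earlier solution of the mean width problem for $d+1<n<2d$ in large dimension.

Our aim is to solve that problem for all $n=d+k\le2d$ when $d$ is large (Theorem 2.1). Two competing shapes appear: an iterated bipyramid over a simplex and an iterated pyramid over a cross-polytope. They are high-dimensional relatives of the two shapes that compete in the five-point energy problem [15]. Here the switch is driven by the number of points, and it occurs at $k\sim d/\sqrt{2\log d}$. In particular, for $n=d+2$ and large $d$, the optimum is the bipyramid over a regular simplex, the least balanced of the sums of two simplices.

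Section 2 states the result. Section 3 proves that optimal configurations are weakly correlated, and Section 4 deduces an approximation of the mean width by a pair energy. Section 5 locates the near-minimisers of this energy, and Section 6 turns their approximate symmetry into exact symmetry. Section 7 concludes.

We write $\|\cdot\|$ for Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the operator norm. The standard Gaussian measure is $\gamma$, the standard normal density and c.d.f. are $\varphi$ and $\Phi$, and
$$p=1-\Phi,\qquad \tau=\sqrt{2\log n}.$$
Limits are taken as $d\to\infty$, uniformly in $k$ and in the configurations considered. The positive constants $c,C$ are absolute and may change from line to line. An error term $n^{a+o(1)}$ is an upper bound in absolute value. *Negligible* means $O(n^{-K})$ for every $K$.

## 2 Quantisers on a sphere and Gaussian maxima

### 2.1 Definitions

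A *configuration* is a family of unit vectors $u_1,\dots,u_n\in\mathbb R^d$, with Gram matrix $G=(\rho_{il})$. For $Z\sim\gamma$, put
$$X_i=\langle Z,u_i\rangle,\qquad W(G)=\mathsf E\max_iX_i .$$
The mean width of the convex hull of the $u_i$ is $2W(G)/\mathsf E\|Z\|$. A configuration is *optimal* if it maximises $W$. Optimal configurations exist by compactness. Their points are distinct, since a repeated point could be moved so as to enlarge the hull.

**Definition 2.1.** Let $n=d+k$ with $1\le k\le d$, and let $q_0,q_1,\dots$ denote orthonormal vectors.

The configuration of *type I* consists of $\pm q_1,\dots,\pm q_{k-1}$ and the $d-k+2$ vertices of a centred regular simplex in their orthogonal complement.

For $k<d$, a configuration of *type II* consists of the points
$$\alpha q_0\pm\sqrt{1-\alpha^2}\,q_i\quad(1\le i\le k),\qquad \alpha'q_0+\sqrt{1-\alpha'^2}\,y_l\quad(1\le l\le d-k),$$
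where $\alpha\ne\alpha'$ and the $y_l$ are the unit vertices of a centred regular simplex orthogonal to $q_0,\dots,q_k$. If $d-k=1$, the second group is the single point $-q_0$. For $k=d$, type II means the regular cross-polytope.

### 2.2 The optimal configurations

**Theorem 2.1.** *There exist $d_0$ and a sequence $\delta_d\to0$ such that the following holds for $d\ge d_0$, $1\le k\le d$ and $n=d+k$, up to orthogonal maps and relabelling.*

1. *There are at most two optimal configurations, and each is of type I or of type II.*
2. *If $k\le(1-\delta_d)\,d/\sqrt{2\log d}$, the optimal configuration is unique and of type I.*
3. *If $k\ge(1+\delta_d)\,d/\sqrt{2\log d}$, the optimal configuration is unique and of type II.*

The next statement is the deterministic counterpart of [14, Corollary 2.1].

**Corollary 2.1.** *Let $d\ge d_0$ and $d<n\le2d$, and let $\mu\neq\delta_0$ be spherically symmetric with finite second moment. Among $n$-point sets lying on a centred sphere of any radius, the minimisers of $D_{\mu,2}$ are the optimal configurations of Theorem 2.1, scaled to the radius*
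$$a^*=\frac{\mathsf E\|U\|}{\mathsf E\|Z\|}\,\max W .$$
*Their distortion is $\mathsf E\|U\|^2-(a^*)^2$.*

*Proof.* The norm and direction of $U$ are independent, and so are those of $Z$. The set $\{au_i\}$ therefore has distortion $\mathsf E\|U\|^2+a^2-2aW(G)\,\mathsf E\|U\|/\mathsf E\|Z\|$. ∎

**Remark 2.1.** The threshold has a simple origin. In the units of Section 4, with $T\sim2\log n$, the cheapest way of lowering the rank by one is an antipodal pair, which costs about $2T$. The points should also sum nearly to zero. When a fraction $\theta$ of them is paired, the cheapest way of achieving this creates an eigenvalue $\theta$ in $G$. Moving that eigenvalue to zero costs $T^2\theta^2/2$ and saves one pair. The two costs balance at $\theta=2/\sqrt T$. ◁

### 2.3 Smoothness of $W$

The expression $\mathsf E\max_i\langle Z,u_i\rangle$ also makes sense for vectors of arbitrary lengths. Let $\Gamma_{il}$ be the wall on which $\langle z,u_i\rangle$ and $\langle z,u_l\rangle$ both attain the maximum. Let $a_{il}$ be its Gaussian surface area divided by $\|u_i-u_l\|$.

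**Lemma 2.1.** *Consider $n$ unit vectors in dimension at most $2n$, with $\rho_{il}\le1/10$ for $i\ne l$. Within distance $1/100$ of this family, $W$ is twice differentiable and*
$$\nabla_{u_i}W=\mathsf E\{Z;\,X_i=\max_lX_l\}=\sum_{l\ne i}a_{il}(u_i-u_l).\tag{1}$$
*On this neighbourhood, the $a_{il}$ and the Hessian of $W$ are Lipschitz with constant $n^C$.*

*Proof.* The second equality is the divergence theorem. Differentiating once more in a direction $(\xi_i)$ gives
$$\sum_{i<l}\|u_i-u_l\|^{-1}\int_{\Gamma_{il}}\langle z,\xi_i-\xi_l\rangle^2,$$
where the integral is with respect to Gaussian surface area.

Each point stays at distance at least $c$ from the line through any two others. Hence $\Gamma_{il}$ is cut from $(u_i-u_l)^\perp$ by $n-2$ half-spaces whose unit normals, like that of the hyperplane, are Lipschitz functions of the points. Turning one normal by an angle $x$ changes the integrals by $n^{O(1)}x$. ∎

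The first equality in (1) only requires distinct points. At an optimum, $\nabla_{u_i}W$ is parallel to $u_i$.

## 3 Optimal configurations are weakly correlated

### 3.1 Two consequences of a correlation inequality

We use the following result of Nakamura and Tsuji [12, Theorem 2.4 and Lemma 2.6]. *If $g_1,\dots,g_r\ge0$ are log-concave and $\gamma$-integrable, with $\int z\,g_i(z)\,d\gamma=0$ for each $i$, then*
$$\int\prod_ig_i\,d\gamma\ \ge\ \prod_i\int g_i\,d\gamma.\tag{2}$$
The proof of the next lemma adapts the tilting argument of [10] to unequal thresholds.

**Lemma 3.1.** *If $X_1,\dots,X_n$ are jointly Gaussian and standard, and $x_i\ge\tau-3$ for all $i$, then*
$$\mathsf P\{X_i\le x_i\text{ for all }i\}\ge e^{-\sum_ip(x_i)}-n^{-1+o(1)}.$$

*Proof.* For $x>0$, let
$$\psi(x)=\min_a\log\int_{-\infty}^xe^{ay}\varphi(y)\,dy=\min_a\,[a^2/2+\log\Phi(x-a)].$$
The minimiser $a(x)$ centres the function $e^{ay}\mathbb 1_{y\le x}$, and $\psi'(x)=a(x)$. Moreover, $\psi\le0$ and $\psi(0+)=-\infty$. Write $X_i=\langle Z,u_i\rangle$. The function
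$$v\mapsto\sum_i\psi(x_i+\langle v,u_i\rangle)-\|v\|^2/2$$
then has a maximiser, which satisfies $v=\sum_ia_iu_i$ with $a_i=a(x_i+\langle v,u_i\rangle)$.

Apply (2) to the functions $e^{a_iX_i}\mathbb 1\{X_i\le x_i+\langle v,u_i\rangle\}$. The left-hand side equals $e^{\|v\|^2/2}\,\mathsf P\{X_i\le x_i\ \forall i\}$. The logarithm of the probability is thus at least the maximum above, and hence at least $\sum_i\psi(x_i)$.

For large $x$, the convex function defining $\psi(x)$ has derivative $-\varphi(x)/\Phi(x)$ at $a=0$ and second derivative at least $1/2$ on $[-1,1]$. Therefore $\psi(x)\ge-p(x)-C\varphi(x)^2$. ∎

A centred probability measure $\nu$ with a log-concave density with respect to $\gamma$ is sub-Gaussian: $\int e^{\langle v,z\rangle}d\nu\le e^{\|v\|^2/2}$. This follows from the variance inequality of [2].

**Lemma 3.2.** *Let $\nu$ be such a measure, let $u,u'$ be unit vectors, and let $x,x'\ge\tau-3$.*

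1. *The density of $\langle z,u\rangle$ under $\nu$ is at least $\varphi(0)$ at $0$, and at most $(1+n^{-1+o(1)})\varphi(x)$ at $x$.*
2. *The set $K=\{\langle z,u\rangle\le x,\ \langle z,u'\rangle\le x'\}$ satisfies $\nu(K)\ge\gamma(K)-n^{-2+o(1)}$.*

*Proof.* 1. The density is $g\varphi$ with $g$ log-concave, by Prékopa's theorem. Jensen's inequality gives $\log g(0)\ge\int g\varphi\log g\ge0$.

Suppose that $g(x)>1$. Let $x_0\le0$ be the left end of the interval $\{g\ge1\}$, and put $\ell(y)=(y-x_0)/(1+|x_0|)$, with $\ell=1$ if $x_0=-\infty$. Then $\int(g-1)\ell\varphi=0$. The function $(g-1)\ell$ is nonnegative on $(-\infty,x]$ and at least $x^{-1}\log g(x)$ on $[1,2]$. Hence
$$cx^{-1}\log g(x)\le\int_x^\infty\ell\varphi\le\varphi(x).$$

2. The function $v\mapsto\int_Ke^{\langle v,z\rangle}d\gamma$ is uniformly convex on the unit ball, and its gradient at $0$ is $n^{-1+o(1)}$. Its minimiser thus satisfies $\|v\|\le n^{-1+o(1)}$, and its minimum is at least $\gamma(K)-n^{-2+o(1)}$. By (2), this minimum is at most
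$$\int_Ke^{\langle v,z\rangle}d\nu\le\nu(K)+\|v\|^2+\int_{K^c}|\langle v,z\rangle|\,d\nu .$$
The last two terms are $n^{-2+o(1)}$, because $\nu$ is sub-Gaussian. ∎

### 3.2 The operator norm

For the rest of Section 3, $G$ is optimal. For a set $A$ of at most two indices, let
$$K_t^A=\{z:\langle z,u_i\rangle\le t\text{ for }i\notin A\},\qquad F^A(t)=\gamma(K^A_t).$$
We omit $A$ when it is empty. Put $I=[\tau-2,5\tau]$. On $I$, both $p$ and $\varphi$ are at most $n^{-1+o(1)}$.

**Proposition 3.1.** *We have $\|G\|_{\rm op}\le n^{1/2+o(1)}$, and*
$$\int_{-\infty}^{\tau-2}F^A+\int_{5\tau}^\infty(1-F^A)+\int_{\mathbb R\setminus I}|t|F'(t)\,dt=O(n^{-10}).\tag{3}$$

*Proof.* Any $n$ vertices of the cross-polytope have nonpositive correlations. Slepian's inequality [16] and optimality therefore give $\int(F-\Phi^n)\le0$.

Choose a unit vector $q$ with $\sum_i\langle u_i,q\rangle^2=\|G\|_{\rm op}$. Let $y$ be standard normal and jointly Gaussian with $Z$, with $\mathsf E\{yZ\}=\tau^{-4}q$. The variable $N_t=\sum_i\mathsf P\{X_i>t\mid y\}$ satisfies
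$$\mathsf EN_t=np(t),\qquad\mathsf E\{N_t(y^2-1)\}=\tau^{-8}\|G\|_{\rm op}\,t\varphi(t).$$
The event $|y|>\tau^2$ is negligible. Off this event, and for $t\in I$, the standardised conditional thresholds are $t+O(\tau^{-2})$, so that $N_t\le2np(t)$. Lemma 3.1 and Jensen's inequality give
$$F(t)\ge\mathsf Ee^{-N_t}-n^{-1+o(1)}\ge\Phi(t)^n-n^{-1+o(1)},\qquad t\in I.$$

The interval on which $1\le np(t)\le2$ has length at least $c/\tau$. There, by Cauchy–Schwarz, the gap in Jensen's inequality is at least $\tau^{-C}(\|G\|_{\rm op}/n)^2$. Outside $I$, the negative part of $F-\Phi^n$ has integral $O(n^{-10})$. This proves the norm bound, and also $\int|F-\Phi^n|\le n^{-1+o(1)}$.

Let $np(t_1)=\tau^2$, so that $t_1=\tau-o(1)$ and $\Phi(t_1)^n\le n^{-2}$. Monotonicity of $F$ and the bound $F^A\le F+2p$ give $F^A(t_1-1/\tau)\le n^{-1+o(1)}$, whereas $F^A(\tau)\ge1/2$. Since $F^A$ is log-concave, for every fixed $K$ we have $F^A(t)\le n^{-K(\tau-t)}$ when $t\le\tau-2$ and $d$ is large. Together with $1-F^A\le np$, this gives (3). ∎

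### 3.3 Positive correlations

**Proposition 3.2.** *We have $\max_{i\ne l}\rho_{il}\le o(1)$.*

*Proof.* We compare $G$ with the configurations obtained by replacing one or two points by random ones. Unless stated otherwise, $t\in I$.

*Random points.* Let $\chi_t(Z)$ be the conditional probability that a uniform unit vector $u$ has $\langle Z,u\rangle>t$, and put $\Delta=\|Z\|^2/d-1$. The density of a coordinate of $\sqrt d\,u$ is $\varphi(x)(1+O(\tau^4/d))$ for $|x|\le10\tau$. Off the negligible event $|\Delta|>\tau^2/\sqrt d$, it follows that
$$\chi_t=p(t)+\tfrac12t\varphi(t)\Delta+n^{-2+o(1)}.$$
By scaling, $\mathsf E\{\Delta;K_t^A\}=-t(F^A)'(t)/d$, and $0\le(F^A)'\le n\varphi$. Hence
$$\mathsf E\{\chi_t;K_t^A\}=pF^A+n^{-2+o(1)},\qquad\mathsf E\chi_t^2\le n^{-2+o(1)}.\tag{4}$$

*A first bound on the barycentres.* Define
$$m_i^A=\mathsf E\{X_i\mid K^A_t\},\qquad H_l=\mathsf P\{K_t^{\{l\}}\mid X_l=t\},\qquad\bar H_l=\mathsf P\{K_t^{\{l\}}\mid X_l>t\}.$$
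Then $F'=\varphi\sum_lH_l$, and the divergence theorem gives
$$b_i(t):=\mathsf E\{X_i;K_t\}=-\varphi(t)\sum_l\rho_{il}H_l(t).\tag{5}$$
By Proposition 3.1, $\sum_l|\rho_{il}|\le(n\|G\|_{\rm op})^{1/2}\le n^{3/4+o(1)}$.

Suppose that all the $|m_i^A|$ are at most $1$ at some $t$. The measure $\gamma$ conditioned on $K_t^A$, once recentred, satisfies the assumptions of Lemma 3.2. Its sub-Gaussian tails give
$$F^A=F\,(1+n^{-1+o(1)}),\qquad m_i^A=b_i/F+n^{-1+o(1)}.\tag{6}$$
Lemma 3.2(1) gives $H_l\le n^{o(1)}F$. By (5), all the $|m_i^A|$ are then at most $n^{-1/4+o(1)}$. These means are continuous in $t$ and small at $t=5\tau$. The last bound, and (6), therefore hold throughout $I$.

*A sharp bound on the barycentres.* Lemma 3.2(1) now yields
$$\max(H_l,\bar H_l)\le F+C\tau|b_l|+n^{-1+o(1)}.\tag{7}$$
The function $x\mapsto\mathsf P\{K_t^{\{l\}}\mid X_l=x\}$ is log-concave. By the same lemma, it is at least $F$ at $x=m_l^{\{l\}}$. Consequently $H_l\ge\min(F,\bar H_l)$.

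The point $u_l$ contributes $\int p\bar H_l$ to $W$, and a random point cannot contribute more on average. By (3) and (4),
$$\int_Ip\,(\bar H_l-F)\ge-n^{-2+o(1)}.$$
Put $\eta=\max_i\int_I|b_i|$. Combining the last two inequalities with (7), we obtain
$$\int_I\varphi\,|H_l-F|\le n^{-1+o(1)}(\eta+1/n).$$
By (5), $b_i$ differs from $-\varphi F\sum_l\rho_{il}$ by at most $\eta'=n^{-1/4+o(1)}(\eta+1/n)$ in $L^1(I)$.

At the optimum, the gradients in (1) equal $u_l\int_{\mathbb R}t\varphi H_l$, and they sum to $\mathsf EZ=0$. Hence $\int_{\mathbb R}t\,b_i(t)\,dt=0$. The function $\varphi F\sum_l\rho_{il}$ has constant sign, and $|b_i|\le F'$. Using (3), we get $\eta\le C\tau\eta'+O(n^{-10})$. Thus $\eta\le1/n$.

*Replacing two points.* Let $A=\{i,l\}$ and
$$p_{il}(t)=\mathsf P\{X_i>t-m_i^A,\ X_l>t-m_l^A\}.$$
Lemma 3.2(2), equation (6) and the bound on $\eta$ give
$$\int_IF\ge\int_IF^A(1-2p+p_{il})-n^{-2+o(1)}.$$
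If $u_i$ and $u_l$ are replaced by independent uniform points, the mean of the new function $F$ is $F^A(1-2p)+n^{-2+o(1)}$, by (4). Optimality and (3) imply
$$\int_IF^Ap_{il}\le n^{-2+o(1)}.$$
If $\rho_{il}\ge\rho$ for a fixed $\rho>0$, the integrand is at least $n^{-2/(1+\rho)-o(1)}$ on $[\tau,\tau+1]$. This is impossible for large $d$. ∎

## 4 Approximation by a pair energy

Fix $\epsilon=\epsilon_d\to0$ that exceeds both $1/\tau$ and the bound of Proposition 3.2. An $n\times n$ correlation matrix, of any rank, is *admissible* if $\rho_{il}\le\epsilon$ for $i\ne l$ and $\|G\|_{\rm op}\le n^{2/3}$. Admissible matrices form a convex set containing all optimal ones. They satisfy
$$\sum_l\rho_{il}^2\le n^{2/3},\qquad\sum_l|\rho_{il}|\le n^{5/6}.\tag{8}$$
We write $\mathbf 1$ for the vector of ones, $e=\mathbf 1/\sqrt n$, and $s=\sum_iu_i$. Thus $\|s\|^2=n\,e^\top Ge$.

### 4.1 The pair potential

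Let $X,X'$ be standard normal with correlation $\rho$ and joint density $\varphi_\rho$. Put
$$2\kappa=\int_1^\infty\Phi^np^2\,dt,\qquad h(\rho)=\frac1{2\kappa}\int_1^\infty\Phi(t)^n\,\mathsf P\{X>t,\,X'>t\}\,dt .$$
Define also
$$T=h'(0),\qquad T_2=h''(0),\qquad f(\rho)=h(\rho)-1-T\rho .$$

**Lemma 4.1.** *We have $\kappa\asymp n^{-2}\tau^{-1}$, $T\sim\tau^2$ and $T_2\sim T^2$. The function $h$ is nonnegative and convex, with $h(-1)=h'(-1)=0$. On $[-1,3\epsilon]$, $|h''|$ and $|h'''|$ are at most $n^{o(1)}$. For each fixed $A$,*
$$h''\ge c_AT^2\ \text{ on }[-A/T,3\epsilon],\qquad|h'''|\le C_AT^3\ \text{ on }[-A/T,A/T].$$

*Proof.* By Plackett's identity [13], $2\kappa h'(\rho)=\int_1^\infty\Phi^n\varphi_\rho(t,t)\,dt$. Here
$$\varphi_\rho(t,t)=\frac{\varphi(t)^2e^{t^2\rho/(1+\rho)}}{\sqrt{1-\rho^2}},\qquad\partial_\rho\log\varphi_\rho(t,t)=\frac{\rho}{1-\rho^2}+\frac{t^2}{(1+\rho)^2},$$
and the last expression is positive for $t\ge1$. The substitution $x=np(t)$ gives the order of $\kappa$. It also shows that the measure $\Phi^np^2\,dt$ concentrates at $t=\tau+o(1)$. This measure is negligible below $\tau-2$ and has a Gaussian tail above $\tau$. The estimates follow from the displayed formulae. ∎

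In particular, on $[-1,3\epsilon]$,
$$f(\rho)\ge c\min(T^2\rho^2,T|\rho|),\qquad f(\rho)\ge-T\rho-1 .\tag{9}$$

### 4.2 The Hessian of the expected maximum

We minimise $\mathcal J=-W/\kappa$. For symmetric $M$ with zero diagonal, its derivative is
$$\mathcal J'(G)[M]=\frac1{2\kappa}\sum_{i\ne l}a_{il}M_{il}.$$

**Lemma 4.2.** *Fix $K$. There are numbers $c_1,c_2$, depending only on $n$ and of size $n^{o(1)}$, with the following property. If $G$ is admissible and $G\succeq n^{-K}I_n$, then, for symmetric $M,M'$ with zero diagonals,*
$$\begin{aligned}\mathcal J''(G)[M,M']={}&\sum_{i\ne l}h''(\rho_{il})M_{il}M'_{il}+c_1\langle Me,M'e\rangle\\&+c_2(e^\top Me)(e^\top M'e)+O(n^{-c})\|M\|\|M'\|.\end{aligned}$$

*Proof.* Let $F(x)=\mathsf P\{X\le x\}$ for $x\in\mathbb R^n$. By Plackett's identity,
$$\kappa\mathcal J''[M,M']=\sum_{i<l}\sum_{r<r'}M_{il}M'_{rr'}\int\partial_i\partial_l\partial_r\partial_{r'}F(t\mathbf 1)\,dt .\tag{10}$$
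For a set $S$ of indices, write $\partial_S=\prod_{i\in S}\partial_i$. Then $\partial_SF=\varphi_SC_S$, where $\varphi_S$ is the density of $X_S$ and $C_S$ is the conditional probability of the other constraints. For $i\in S$,
$$\partial_i\partial_SF=-(G_{SS}^{-1}x_S)_i\,\partial_SF-\sum_{r\notin S}(G_{SS}^{-1}G_{Sr})_i\,\partial_{S\cup\{r\}}F.\tag{11}$$
It therefore suffices to estimate $\partial_SF(t\mathbf 1)$ for $2\le|S|\le4$.

Call $r$ *far* from $S$ if the projection of $u_r$ on the span of $(u_i)_{i\in S}$ has norm at most $n^{-1/12}$. The squared norms of these projections sum to at most $4n^{2/3}$. All but $4n^{5/6}$ indices are thus far. Let $Q=t^2\mathbf 1^\top G_{SS}^{-1}\mathbf 1\ge t^2$. Given $X_S=t\mathbf 1$, the far variables have means $O(n^{-1/12}\sqrt Q)$ and covariances $\rho_{rr'}+O(n^{-1/6})$.

*Range of $t$.* If $Q>\tau^3$, then $\varphi_S\le n^{O(1)}e^{-Q/2}$ makes a negligible contribution. Suppose that $Q\le\tau^3$ and $t<\tau(1-\epsilon^{1/3})$. By Slepian's inequality,
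$$C_S\le\mathsf P\{\sqrt{2\epsilon}\,y+\sqrt{1-2\epsilon}\,Y\le t+o(1)\},$$
where $y$ is standard normal and $Y$ is an independent maximum of $\lceil n/2\rceil$ independent standard normals. This event forces $y<-c\tau\epsilon^{-1/6}$ or $Y<\tau(1-\epsilon^{1/3}/2)$, and both are negligible. We may therefore assume that
$$\tau(1-\epsilon^{1/3})\le t\le\tau^2 .$$

*Densities.* Let $|S|\le5$ and $x\ge t\mathbf 1$. Since $x^\top G_{SS}x\le(1+5\epsilon)\|x\|^2$, we have
$$x^\top G_{SS}^{-1}x\ge\|x\|^2/(1+5\epsilon).$$
Suppose that $G_{SS}$ has an eigenvalue below $\sqrt\epsilon$. Taking absolute values in a unit eigenvector gives a unit vector $z\ge0$ with $z^\top G_{SS}z\le\sqrt\epsilon+10\epsilon$. Then $x^\top G_{SS}^{-1}x\ge t^2/(2\sqrt\epsilon)$, and the contribution of $S$ is negligible. For the other sets,
$$\|G_{SS}^{-1}\|\le n^{o(1)},\qquad\varphi_S(t\mathbf 1)\le n^{-|S|+o(1)}.$$

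*Conditional probabilities.* By the density bounds, deleting the constraint $X_r\le t$ changes $\partial_SF$ by at most $n^{-|S|-1+o(1)}$. Delete all constraints that are not far. Compare the remaining conditional variables with independent ones through Plackett's identity, as in the normal comparison lemma [9, Chapter 4]. Their correlations are at most $2\epsilon$, so that, by (8), the error is at most
$$n^{-2+o(1)}\sum_{r,r'}(|\rho_{rr'}|+n^{-1/6})\le n^{-1/6+o(1)}.$$
Their standardised thresholds are $t+n^{-1/12+o(1)}$. Hence
$$\partial_SF=\varphi_S\Phi^n+O(n^{-|S|-c}).\tag{12}$$

*Summation.* By (8), the sum over $r$ in (11) is $O(n^{-|S|-c})$. Put $\rho_S=\sum_{i\ne l\in S}|\rho_{il}|$. Equations (11) and (12) give the three kinds of integrand in (10):
$$\begin{array}{ll}\Phi^n\,\partial_\rho\varphi_\rho(t,t)|_{\rho=\rho_{il}}+O(n^{-2-c})&\text{for two distinct indices},\\[2pt]-t\varphi^3\Phi^n+n^{-3+o(1)}(\rho_S+n^{-c})&\text{for three},\\[2pt]\varphi^4\Phi^n+n^{-4+o(1)}(\rho_S+n^{-c})&\text{for four}.\end{array}$$
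Their leading terms produce the three stated terms.

The sums of $|M_{il}M'_{rr'}|$ over the second and third kinds are $O(n)\|M\|\|M'\|$ and $O(n^2)\|M\|\|M'\|$. By Cauchy–Schwarz and (8), inserting the factor $\rho_S$ improves each bound by $n^{-1/6}$. Finally, completing the leading sums to unrestricted indices costs $n^{-3+o(1)}\|M\|\|M'\|$. Dividing by $\kappa$ finishes the proof. ∎

### 4.3 Expansion around antipodal pairs

Let $G$ be admissible. Call $\{i,i'\}$ a *pair* if $\rho_{ii'}<-3/4$. Pairs are disjoint, since two partners of the same index would have correlation at least $1/8$. Let $j$ be the number of pairs, and put $\theta=2j/n$. The other $m=n-2j$ indices are *singles*.

Let $B$ have unit diagonal, entries $-1$ at the pairs, and zeros elsewhere. Define
$$D=G-B,\qquad\mathcal E(G)=T\|s\|^2+\sum_{i\ne l}f(\rho_{il}).$$

**Proposition 4.1.** *Let $G,G'$ be admissible, and let $M$ be symmetric with zero diagonal. For a number $\mathcal J_0$ depending only on $(n,k)$,*
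$$\mathcal J(G)=\mathcal J_0+\mathcal E(G)+O(n^{-c})\big(1+\|s\|^2+|j-k|+\|D\|^2\big).\tag{13}$$
*If $\|D\|=O(1)$, then*
$$\mathcal J'(G)[M]=\sum_{i\ne l}h'(\rho_{il})M_{il}+n^{o(1)}\|Me\|+O(n^{-c})\|M\|.\tag{14}$$
*If $H=G'-G$ and $\xi=G'^{1/2}-G^{1/2}$ satisfies $\|\xi\|=o(1)$, then*
$$\begin{aligned}\mathcal J(G')-\mathcal J(G)-\mathcal J'(G)[H]\ge{}&\sum_{i\ne l}\big[h(\rho'_{il})-h(\rho_{il})-h'(\rho_{il})H_{il}\big]\\&-n^{o(1)}\|He\|^2-O(n^{-c})(\|H\|^2+\|\xi\|^2).\end{aligned}\tag{15}$$

*Proof.* Let $\mathcal J^\sharp(G)=\mathcal J((1-n^{-K})G+n^{-K}I_n)$. The conclusion of Lemma 4.2 holds for $\mathcal J^\sharp$ at every admissible matrix.

Passing from $\mathcal J$ to $\mathcal J^\sharp$ shrinks the $u_i$ slightly and appends orthogonal components of length $n^{-K/2}$. By Lemma 2.1, for a large fixed $K$, this changes the values, the coefficients $a_{il}/\kappa$, and the Hessian with respect to the points by $O(n^{-20})$.

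Realise $G$ and $G'$ by the rows of their square roots. The left-hand side of (15) is the first-order Taylor remainder with respect to the points, plus $(2\kappa)^{-1}\sum_{i<l}a_{il}\|\xi_i-\xi_l\|^2$. It thus changes by $O(n^{-10})\|\xi\|^2$ under smoothing. Now (15) follows from Lemma 4.2.

At $B$, the pairs and singles are independent. For $t\ge1$, the c.d.f. of the maximum is $F_j=\Phi^n(1-p^2/\Phi^2)^j$. Put $\nu_i=2$ if $i$ is paired and $\nu_i=1$ otherwise. Up to negligible terms, $a_{il}$ vanishes at the pairs, and elsewhere
$$\frac{a_{il}}{2\kappa}=\frac1{2\kappa}\int_1^\infty\frac{\varphi^2F_j\,dt}{(1-\nu_ip)(1-\nu_lp)}=T+x_i+x_l+n^{-2+o(1)}.$$
Here $x_i=\nu_ix'-jx''$, where $x'=n^{-1+o(1)}$ and $x''=n^{-2+o(1)}$ depend only on $n$. Consequently,
$$\mathcal J'(B)[M]=\sum_{i\ne l}h'(B_{il})M_{il}+2\sqrt n\,\langle x,Me\rangle+O(n^{-c})\|M\|.$$
Integrating Lemma 4.2 once along the segment from $B$ to $G$ gives (14). Integrating twice gives
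$$\begin{aligned}\mathcal J(G)={}&\mathcal J(B)+2j-Tn+\mathcal E(G)+2\sqrt n\,\langle x,De\rangle\\&+\tfrac{c_1}2\|De\|^2+\tfrac{c_2}2(e^\top De)^2+O(n^{-c})(1+\|D\|^2).\end{aligned}$$

Since $\|Ge\|^2\le n^{-1/3}\|s\|^2$, we may replace $De$ by $-Be$ at a cost $O(n^{-c})(1+\|s\|^2)$. The three terms containing it then become functions of $j$ with increments $n^{-1+o(1)}$. The same holds for $\mathcal J(B)+2j$, because $F_{j+1}-F_j=-F_jp^2/\Phi^2$. This proves (13). ∎

## 5 The energy under a rank constraint

### 5.1 The cost of lowering the rank

Let $L=\ker B$, which is spanned by the indicator vectors of the pairs, and let $\Pi_L$ be the orthogonal projector on $L$. For a symmetric matrix $E$, obtain $E^\circ$ by setting the diagonal and pair entries to zero. Put $f[E]=\sum_{i,l}f(E^\circ_{il})$.

**Lemma 5.1.** *Suppose that $B+E\succeq0$, that the pair entries of $E$ are at most $0.26$, and that the entries of $E^\circ$ lie in $[-0.76,2\epsilon]$. Let $0\preceq P\preceq I_n$, and define the nonnegative numbers*
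$$\beta=\operatorname{tr}(E\Pi_L),\qquad\sigma_1=\operatorname{tr}((I_n-P)\Pi_L),\qquad\sigma_2=\operatorname{tr}(P(I_n-\Pi_L)),$$
*and $\sigma=\sigma_1+\sigma_2$. Then $|\operatorname{tr}P-j|\le\sigma$, and*
$$\begin{aligned}f[E]-2T\beta\ge{}&2T(\operatorname{tr}P-j)+c\big(f[E]+T\sigma+T\beta\big)\\&-CT\big(\operatorname{tr}((B+E)P)+\|\operatorname{diag}E\|^2\big).\end{aligned}$$

*Proof.* We have $\operatorname{tr}P-j=\sigma_2-\sigma_1$. Put $Q=P-\Pi_L$. Since $P^2\preceq P$,
$$\|Q\|^2\le\sigma,\qquad(P_{ii}-\tfrac12)^2+\sum_{l\ne i}P_{il}^2\le\tfrac14 .\tag{16}$$
Let $\sigma_3$ be the trace of $P$ on the eigenspace of $B$ for the eigenvalue $2$. Then $\operatorname{tr}(BP)=\sigma_2+\sigma_3$. The pair entries of $Q$ are nonpositive, and their sum over ordered indices is $-(\sigma_1+\sigma_3)$. Therefore
$$\sigma_2+\beta\le\operatorname{tr}((B+E)P)+0.26\,\sigma_1-\langle E^\circ,Q\rangle+\|\operatorname{diag}E\|\sqrt\sigma.\tag{17}$$

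Let $\eta=10^{-4}$, and suppose that $Q^\circ_{il}>1/2-\eta$. By (16), this is the only such entry in row $i$. That row of $Q$ also has a second entry of modulus at least $1/2-\sqrt\eta$: its diagonal entry if $i$ is single, and its pair entry otherwise. There are thus at most $\sigma/0.48$ ordered positions with $Q^\circ_{il}>1/2-\eta$.

Let $\ell$ be the sum of $|E^\circ_{il}|$ over the entries below $-100/(\eta T)$. These entries contribute at most $(1/2-\eta)\ell+1.6\eta\sigma$ to $-\langle E^\circ,Q\rangle$. By (9), $(1-\eta/100)T\ell\le f[E]$.

The other entries of $E^\circ$ have squared norm at most $Cf[E]/T^2$. Together with the diagonal term in (17), they contribute at most
$$0.1\eta\sigma+Cf[E]/T^2+C\|\operatorname{diag}E\|^2.$$
For large $T$, we obtain
$$(1-1.7\eta)\sigma_2+\beta-0.27\sigma_1\le(1-1.98\eta)\frac{f[E]}{2T}+\operatorname{tr}((B+E)P)+C\|\operatorname{diag}E\|^2 .$$
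Multiplying by $2T(1+1.8\eta)$ proves the claim. ∎

### 5.2 Two test configurations

Let $\theta_k=2k/n$, and define the excess energy
$$\mathcal X(G)=\mathcal E(G)-2(T-1)k-\tfrac12T_2(1-\theta_k^2)+2T\theta_k(1-\theta_k).$$

Suppose that $m=d-k\ge2$. Take the configuration of type II with
$$\alpha=\sqrt{(1-\theta_k)/n},\qquad\alpha'=-\theta_k/\sqrt m .$$
It has $s=0$, and its pair correlations are $-1+2(1-\theta_k)/n$. The other correlations are:

- $(1-\theta_k)/n$ between different pairs;
- $-\theta_k/n$ between a paired point and a single;
- $-(1-\theta_k^2)/(m-1)$ between singles.

They are all $O(1/n)$, and their squares sum to $1-\theta_k^2+O(1/n)$. Hence $\mathcal X=O(1)$. The same holds for $m=1$, with $\alpha=1/(2k)$, and for $m=0$.

If $\theta_k\le1/2$, the configuration of type I has energy $2(T-1)(k-1)+T_2/2+o(1)$. Its excess energy is thus
$$\mathcal X=\Lambda+2T\theta_k(1-\theta_k)+O(1),\qquad\text{where }\ \Lambda=\tfrac12T_2\theta_k^2-2T .$$
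Both test configurations are admissible, and for them the error in (13) is $o(1)$.

### 5.3 Location of the optimum

**Proposition 5.1.** *If $G$ is optimal, one of the following holds:*

- *$j=k-1$ and $k\le(1+o(1))n/\tau$, in which case put $\lambda=1/2$;*
- *$j=k$ and $k\ge(1-o(1))n/\tau$, in which case put $\lambda=T^{-1/2}$.*

*The matrix $G$ has rank $d$, and its nonzero eigenvalues are at least $\lambda$. With $P$ the projector on $\ker G$, the following also hold.*

*(a) We have $\|s\|+\|D\|=O(1)$. Each row of $D$ has norm $O(1/T)$, and $\sum_{i,l} D_{il}^4=O(T^{-4})$.*

*(b) We have $PBP\preceq2Pee^\top P+C\lambda T^{-1/2}I_n$.*

*(c) Any optimal $G'$ with the same pairs satisfies $\|G'-G\|=O(1/T)$.*

*(d) The matrix $G$ is positive definite on the vectors orthogonal to $L$ and to the indicator of the singles. If $j=k<d$, it does not vanish on the plane spanned by the indicators of the paired indices and of the singles.*

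*Proof.* Initially, let $P$ project on any $k$-dimensional subspace of $\ker G$. By (9),
$$\mathcal E(G)\ge T\|s\|^2+2(T-1)j-2T\operatorname{tr}(D\Pi_L)+f[D].\tag{18}$$

*Step 1: a coarse bound.* Apply Lemma 5.1 with $E=D$. We have $|j-k|\le\sigma$ and $\|D\|^2\le Cf[D]/T+\beta$. The error in (13) is therefore absorbed by the remainder in that lemma and by $T\|s\|^2$. Comparison with the first test configuration gives
$$\|s\|^2+|j-k|+\|D\|^2=O(T).$$

From now on, $\approx$ means equality up to $O(n^{-c})$. We have $Ge\approx0$ and $\theta\approx\theta_k$. Comparison with the two test configurations now gives
$$\mathcal X(G)\le C,\qquad\text{and}\qquad\mathcal X(G)\le\Lambda+2T\theta(1-\theta)+C\ \text{ if }\theta_k\le\tfrac12.\tag{19}$$

*Step 2: removing the diffuse part.* Let $a$ and $b$ be the normalised indicators of the paired indices and of the singles. Let $V$ be spanned by those of them that have at least $\sqrt n$ nonzero coordinates. Denote by $\Pi$ the projector on $V$, and put $\Pi^\perp=I_n-\Pi$. This projector commutes with $B$ and $\Pi_L$, and its columns have norm at most $n^{-1/4}$. Write
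$$D=E+Y,\qquad E=\Pi^\perp D\Pi^\perp,\qquad Y=\Pi D+\Pi^\perp D\Pi .$$

The entries of $Y$, and the norm $\|Y-Y^\circ\|$, are $O(n^{-1/4}\|D\|)$. Also $\langle E,Y\rangle=0$. By Lemma 4.1,
$$f(x+y)=f(x)+f(y)+T_2xy+n^{o(1)}|xy|(|x|+|y|).$$
It follows that
$$f[D]\approx f[E]+\tfrac12T_2\|Y\|^2 .\tag{20}$$

The matrix $B+E=\Pi^\perp G\Pi^\perp+\Pi B\Pi$ is positive semidefinite. We apply Lemma 5.1 to $E$ and
$$\tilde P=\Pi^\perp P\Pi^\perp+\Pi\Pi_L,$$
and we denote the resulting quantities by $\beta$ and $\sigma$. Since $GP=0$, we have $\operatorname{tr}((B+E)\tilde P)=\operatorname{tr}(\Pi G\Pi P)$. For a small constant $c_0$, put
$$\Sigma=c_0\big\{f[E]+T(\|s\|^2+\sigma+\beta+1-e^\top Pe)\big\}.$$
The next two steps show that $\Sigma=O(1)$.

*Step 3: $V$ is a line.* Its unit vector is then $\approx e$. Hence
$$\|Y\|^2\approx1-\theta^2,\qquad\operatorname{tr}(Y\Pi_L)\approx0,\qquad\theta(1-\theta)\approx0,\qquad\Pi G\Pi\approx0.$$
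Put $\pi=1$ if $V=\mathbb Rb$, and $\pi=0$ if $V=\mathbb Ra$. Then $\operatorname{tr}\tilde P\approx k-\pi+1-e^\top Pe$. Equations (18) and (20), with Lemma 5.1, give
$$\mathcal X\ge\Sigma-2T\pi-C.$$
By (19), $\Sigma=O(1)$, and consequently $j=k-\pi$. The stated bound on $k$ holds in both cases.

*Step 4: $V$ is a plane.* It has the orthonormal basis
$$e=\sqrt\theta\,a+\sqrt{1-\theta}\,b,\qquad v=\sqrt{1-\theta}\,a-\sqrt\theta\,b .$$
Put
$$\pi=v^\top Pv,\qquad g=v^\top Gv,\qquad\zeta=\|Gv-\theta v\|.$$
We have $De\approx-\sqrt{1-\theta}\,b$, and the component of $Dv$ orthogonal to $e$ is $\approx Gv-\theta v$. Therefore
$$\|Y\|^2\ge1-\theta^2+\zeta^2-O(n^{-c}).$$
Furthermore,
$$\operatorname{tr}(Y\Pi_L)=a^\top Ga\approx(1-\theta)g,\qquad\operatorname{tr}(\Pi G\Pi P)\approx g\pi,$$
and $\operatorname{tr}\tilde P=k-\pi+1-e^\top Pe$. Equations (18) and (20), with Lemma 5.1, now give
$$\mathcal X\ge\tfrac12T_2\zeta^2+2T(1-\theta)(\theta-g)-2T\pi-CTg\pi+\Sigma-C,\tag{21}$$
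$$|k-j-\pi|\le\Sigma/(c_0T).\tag{22}$$

Since $PG=0$, we have $\zeta\ge\theta\sqrt\pi$. Also $|\theta-g|\le\zeta$, and hence $g\pi\le2\zeta$. From (19) and (21), we first get $\zeta=O(T^{-1/2})$, and then
$$\pi\Lambda+\Sigma\le\min(0,\Lambda)+O(\sqrt T).$$
Thus $\Sigma=O(\sqrt T)$. As $k-j$ is an integer, (22) leaves two possibilities.

*Case $j=k$ and $\pi\to0$.* Here $\Lambda\ge-O(\sqrt T)$, that is, $\theta\ge(2-o(1))/\sqrt T$. We have the two bounds
$$2T\pi\le(1+o(1))T_2\zeta^2/2,\qquad2T\pi\le2\Sigma/c_0 .$$
Averaging them with weights $1-c_0/4$ and $c_0/4$ turns (21) into
$$\mathcal X\ge cT^2\zeta^2-CT\zeta+\Sigma/2-C.$$
By (19), $\Sigma=O(1)$ and $\zeta=O(1/T)$. By (22), $\pi=O(1/T)$.

*Case $j=k-1$ and $\pi\to1$.* Here $\Lambda\le O(\sqrt T)$, that is, $\theta\le(2+o(1))/\sqrt T$. Put $\omega=\|Gv\|$. Then
$$\zeta^2=\theta^2+\omega^2-2\theta g,\qquad g\le\omega\sqrt{1-\pi}.$$
With $c'=c_0/6$, use
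$$2\theta g\le\frac{\omega^2}{1+c'}+(1+c')\theta^2(1-\pi),$$
and bound $1-\pi$ by (22). Then (21) becomes
$$\mathcal X\ge\Lambda+2T\theta(1-\theta)+cT^2\omega^2-CT\omega+\Sigma/2-C.$$
By (19), $\Sigma=O(1)$ and $\omega=O(1/T)$.

*Step 5: consequences.* In every case, $\Sigma=O(1)$. This gives $\|s\|=O(1)$ and $\|E\|=O(1/T)$. Indeed, (9) controls $E^\circ$, the diagonal of $E$ is $\approx0$, and the pair entries are controlled by $\beta$ because $B+E\succeq0$.

The matrix $Y$ is determined by $G\Pi$. We know that $Ge\approx0$. When $V$ is a plane, $Gv$ is within $O(1/T)$ of $\theta v$ if $j=k$, and of $0$ if $j=k-1$. This proves (c). It also shows that $\|Y\|=O(1)$ and that the rows of $Y$ have norm $O(1/T)$. As the entries of $Y$ are $O(n^{-c})$, (a) follows.

On $R=(L+V)^\perp$, the quadratic form of $G$ equals that of $B+E$, and its eigenvalues are at least $1-O(1/T)$. The dimension of $R$ is $d$, except when $V$ is a plane and $j=k$. In that case, $R+\mathbb Rv$ has dimension $d$, and the eigenvalues of the form on it are at least $\theta-O(1/T)\ge T^{-1/2}$. This proves the assertions on the spectrum, and (d).

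Finally, $B\preceq2\Pi_R+\Pi B\Pi$ and $\operatorname{tr}(P\Pi_R)\le\sigma=O(1/T)$. When $V$ is a plane,
$$\Pi B\Pi=bb^\top\preceq2ee^\top+2\theta vv^\top,$$
and $\theta\pi=O(\lambda T^{-1/2})$ in both cases of Step 4. When $V$ is a line, $\Pi B\Pi\preceq2ee^\top+O(n^{-c})I_n$. This proves (b). ∎

## 6 Exact symmetry

The first-order conditions are expressed below through a stress matrix, as in [6, 11]. In those papers the stress is positive semidefinite. Under a rank constraint it need not be, and we show that the curvature of $h$ dominates its negative part.

**Proposition 6.1.** *For large $d$, two optimal Gram matrices with the same pairs are equal.*

*Proof.* Let $G,G'$ be such matrices, and let $P$ project on $\ker G$. Put
$$H=G'-G,\qquad M=PG'P=PHP\succeq0,\qquad r=\operatorname{tr}M,\qquad r_e=e^\top Me .$$
The nonzero eigenvalues of both matrices are at least $\lambda$. Hence
$$r\le\lambda^{-1}\|G'P\|^2\le\lambda^{-1}\|H\|^2,\qquad\|G'^{1/2}-G^{1/2}\|^2\le\lambda^{-1}\|H\|^2=o(1).\tag{23}$$
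The second bound holds because the square root is $\lambda^{-1/2}$-Lipschitz on $\{0\}\cup[\lambda,\infty)$.

*The linear term.* Define $S_{il}=a_{il}/(2\kappa)$ for $i\ne l$, and $S_{ii}=-\sum_{l\ne i}\rho_{il}S_{il}$. By (1) and optimality, $SG=0$. Thus $S=PSP$, and
$$\mathcal J'(G)[H]=\operatorname{tr}(SM)=\mathcal J'(G)[\tilde M],\qquad\tilde M_{il}=M_{il}-\tfrac12\rho_{il}(M_{ii}+M_{ll}).$$
Proposition 5.1(a) gives
$$\|\tilde M\|=O(r),\qquad\|\tilde Me\|\le\sqrt{rr_e}+O(r/\sqrt n),\qquad\mathbf 1^\top\tilde M\mathbf 1=nr_e+O(r).$$

Apply (14), with $h'=T+f'$. At the pairs, $|f'|\le T$. Elsewhere, $f'(\rho)=T_2\rho+O(T^3\rho^2)$. By (a) and $|M_{il}|\le(M_{ii}+M_{ll})/2$,
$$\sum_{i\ne l}f'(\rho_{il})\tilde M_{il}=T_2\langle D,M\rangle+O(Tr).$$
Since $GM=0$, part (b) gives
$$\langle D,M\rangle=-\operatorname{tr}(BM)\ge-2r_e-C\lambda T^{-1/2}r .$$
With (23) and $\lambda\ge T^{-1/2}$, we conclude that
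$$\mathcal J'(G)[H]\ge\tfrac12Tn\,r_e-CT^{3/2}\|H\|^2 .\tag{24}$$

*The pair entries of $H$.* Let $z$ be the normalised indicator of a pair $\{i,i'\}$, and put $z'=z-Pz$. By (a),
$$\|z'\|^2\le z^\top Gz/\lambda=O(T^{-1/2}).$$
Moreover,
$$|H_{ii'}|=|z^\top Hz|\le z^\top Mz+\|z'\|\,(\|Hz\|+\|HPz\|).$$
These vectors $z$ are orthonormal, so that $\|H-H^\circ\|\le2r+o(1)\|H\|$. By (23) and (c), $r=o(1)\|H\|$. Hence $\|H^\circ\|\ge\|H\|/2$.

*The remainder.* The off-diagonal entries of $G$ and $G'$ outside the pairs are $O(1/T)$. By Lemma 4.1, the sum in (15) is at least $cT^2\|H^\circ\|^2$. In addition,
$$\|He\|\le\|G'Pe\|+\|H\|\,\|e-Pe\|\le C\sqrt{r_e}+C\|H\|/\sqrt{n\lambda}.$$
Combining these estimates with (15), (23) and (24), we get
$$0=\mathcal J(G')-\mathcal J(G)\ge(cT^2-CT^{3/2})\|H\|^2+(\tfrac12Tn-n^{o(1)})\,r_e .$$
For large $d$, this forces $H=0$. ∎

*Proof of Theorem 2.1.* Let $G$ be optimal. By Proposition 6.1, it is invariant under permutations of the singles, permutations of the pairs, and exchanges within a pair. It therefore preserves four mutually orthogonal spaces:

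- the span of the differences within pairs;
- the zero-sum vectors supported on the singles;
- the zero-sum vectors in $L$;
- the span of $a$ and $b$.

It acts as a scalar on each of the first three. By Proposition 5.1(d), it is positive definite on the first two.

If $j=k-1$, or if $j=k=d$, the first two spaces already have total dimension $d$, and $G$ vanishes on the others. The pairs are then antipodal and mutually orthogonal. The singles, if there are any, form a centred regular simplex orthogonal to them. This is type I when $j=k-1$, and the cross-polytope when $j=k=d$.

If $j=k<d$, the first two spaces have total dimension $d-1$. By (d), $G$ has rank one on the fourth space and vanishes on the third. All pairs thus have the same midpoint $\alpha q_0$, and the singles have centroid $\alpha'q_0$, where $q_0$ is orthogonal to all differences within the two groups. If $\alpha=\alpha'$, the nonzero eigenvalue on the fourth space would be $\|s\|^2/n<\lambda$, which is impossible. The configuration is therefore of type II.

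After relabelling, Proposition 6.1 allows at most one optimum for each value of $j$. The ranges of $k$ come from Proposition 5.1, since $n/\tau\sim d/\sqrt{2\log d}$ near the threshold. ∎

**Remark 6.1.** Suppose that $k/d$ stays in a compact subset of $(0,1)$. By Step 4 of the proof of Proposition 5.1, $G$ equals $\theta vv^\top+O(1/T)$ on $V$. Up to the sign of $q_0$, the optimal heights therefore satisfy
$$\alpha\sim\frac{\sqrt{d-k}}{n},\qquad\alpha'\sim-\frac{2k}{n\sqrt{d-k}}.$$
◁

## 7 Conclusions

In all sufficiently large dimensions, we have identified the inscribed polytopes of maximal mean width with $d+1$ to $2d$ vertices. They give the best quadratic quantisers on a centred sphere, simultaneously for all spherically symmetric targets with finite second moment. Their form changes at about $d+d/\sqrt{2\log d}$ points.

The proof does not provide a practical value of $d_0$, since several comparisons gain only a power of $\log d$. It also keeps all the points on one sphere. Both optimal shapes generally have two orbits, and it is natural to ask whether the unconstrained optimum simply places these orbits on two concentric spheres. Other distortion exponents, and sizes $n>2d$, are not covered.
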